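# Optimal Regret under Inaccurate Predictions via Reversed Asymmetry of Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive regret minimizers for imperfect-information extensive-form games (IIGs) are usually analyzed through the squared error of their predictions, so a persistent error leaves a regret bound of order $\sqrt T$. Asymmetric PCFR$^+$ (APCFR$^+$) improves the constant by shortening the step taken on the prediction. We determine what inaccuracy really costs, in every model of inaccuracy that is closed under conditioning on the past. With $N$ pure strategies, the minimax regret over $T$ rounds is at most $O(\log N)$ times one plus the minimax regret against just *two* pure strategies over $T/\log N$ rounds, and this relation is tight. The underlying algorithm, Reversed Asymmetric Prediction (RAP), keeps a long step on the prediction and shortens the step on the observation. For memoryless models, we also give a formula for the two-strategy regret up to universal constants. A simplified algorithm, SRAP, learns both step sizes and takes linear time per round. As applications, (i) bounded unbiased predictions give regret $O(\log N)$ for all $T$ even if their error never decreases, whereas APCFR$^+$ can suffer $\Omega(\sqrt T)$; (ii) unbiased predictions with bounded variance have minimax regret $\Theta(T^{1/4}\log^{3/4}N)$; and (iii) in every finite memoryless model, the minimax regret is either bounded or $\Theta(\sqrt T)$.

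## 1 Introduction

IIGs describe sequential interaction under hidden information. Regret minimization is the standard tool both for playing them and for solving them. In a two-player zero-sum IIG, the players' regrets bound the exploitability of their average strategies, which is the basis of Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2007).

Predictive CFR$^+$ (PCFR$^+$) (Farina, Kroer, and Sandholm 2021) accelerates CFR with a prediction $m^t$ of the next utility vector $u^t$. An *implicit* accumulator is updated with observations. An *explicit* one, which determines play, also receives the prediction. The regret bound scales with $(\sum_t\|u^t-m^t\|^2)^{1/2}$. Meng et al. (2026) attribute the uneven performance of PCFR$^+$ to this error. Their algorithm APCFR$^+$ makes the explicit step $1+\alpha$ times shorter than the implicit one, and they leave better ways of learning $\alpha$ to future work. When the error persists, their bound is still of order $\sqrt T$. Two questions remain open. Which kinds of inaccuracy force large regret? And which asymmetry of step sizes attains the best possible regret?

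We answer both by a reduction. Suppose that for each *pair* of pure strategies, predictions allow regret at most $B$ against that pair. We prove that they then allow regret $O((B+1)\log N)$ against all $N$ pure strategies (Theorems 4.1 and 4.2). Predictions may be arbitrary signals, and their errors may be random, adversarial, or dependent on history. Standard aggregation does not give this result. Running an experts algorithm over the pairwise learners costs $\sqrt T$ again, and a tournament would need guarantees against pairs of *learners*, which are not assumed. Our algorithm, RAP, takes a constant step on the prediction and a step of order $1/(B+1)$ on the observation. Worse predictions therefore call for a *larger* ratio of explicit to implicit step, the reverse of APCFR$^+$.

For memoryless models, we solve the two-strategy problem up to universal constants (Theorem 4.3). For predictions that are utility vectors, we give SRAP, which needs no knowledge of the model. Its $\sqrt T$ term depends only on the bias of the predictions (Theorem 4.4). Finally, we derive matching upper and lower bounds for several kinds of noise, and apply the reduction to the prediction that PCFR$^+$ uses in practice, the previous utility.

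## 2 Related Work

Bounds in terms of squared prediction error go back to Chiang et al. (2012) and Rakhlin and Sridharan (2013). Zhang, Anagnostides, and Sandholm (2025) and Nguyen et al. (2026) obtain $O(1/T)$ rates for variants of predictive regret matching, including alternating APCFR$^+$ with $\alpha=1$ in matrix games. Those results concern self-play, where the error becomes summable. We allow it to persist.

Inaccurate predictions are known to help in several particular models. Correlated hints give logarithmic regret on strongly convex sets (Dekel et al. 2017; Bhaskara et al. 2020), but not on polytopes. Comparing two candidates before playing gives time-independent regret (Bhaskara et al. 2023), and Di Gregorio et al. (2026) treat noisy and infrequent comparisons. The idea that comparing two samples can pay for the instability of the underlying learner comes from this line of work. Jia et al. (2023) study stochastic side information, and Tao and Zheng (2026) prove that the optimal alternating regret is $\Theta(\log N)$.

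Rakhlin, Sridharan, and Tewari (2011) study general constrained adversaries through Rademacher complexities. The upper bound in Theorem 4.3 is a form of the stochastic mixability argument of van Erven et al. (2015). We also use variance-adaptive step sizes (Cesa-Bianchi, Mansour, and Stoltz 2007) and exponential weights on game trees (Farina et al. 2022). A multiplicative use of predictions appears in Soleymani and Piliouras (2026). To our knowledge, the reduction for arbitrary models and the resulting characterization are new.

## 3 Preliminaries

**IIGs.** Fix a player with perfect recall and $n$ sequences. Let $\mathcal V\subset\{0,1\}^n$ be the player's pure strategies in sequence form, and let $\mathcal X$ be their convex hull. Write $N=|\mathcal V|\ge2$, $D=\ln N$ and $L=\lfloor\log_2N\rfloor$. The other players' strategies induce a linear utility $u(x)=\langle u,x\rangle$, normalized so that $\|u\|:=\max_{v\in\mathcal V}|u(v)|\le1$. A single information set (infoset) with $N$ actions is a special case.

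**Regret with predictions.** In round $t$, the learner receives a prediction $m^t$, plays $x^t\in\mathcal X$, and observes $u^t$. The strategy $x^t$ is a function of what the learner has seen. The regret against $\mathcal C\subseteq\mathcal V$ is
$$\mathrm{Reg}_T(\mathcal C)=\max_{v\in\mathcal C}\sum_{t\le T}u^t(v-x^t),\qquad \mathrm{Reg}_T=\mathrm{Reg}_T(\mathcal V).$$
For $v,z\in\mathcal V$, put $d^t_{vz}=u^t(v-z)/2\in[-1,1]$. If $m^t$ is a vector, put $\hat d^t_{vz}=m^t(v-z)/2$. To avoid measurability issues, predictions and utilities range over countable sets, assumed to contain the vectors used in our examples.

**Models of inaccuracy.** An *environment* is a probability law for the sequence $(m^t,u^t)_{t\ge1}$. This includes opponents who react to the learner, since the learner's play is a function of the sequence. A *model* is a set of environments with one property: given any history of complete rounds with positive probability, the law of the remaining rounds is again in the set. Define
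$$\mathcal R_T(\mathcal C)=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \sup_{0\le\tau\le T}\ \mathbb E\,\mathrm{Reg}_\tau(\mathcal C),$$
where $\tau$ ranges over stopping times. The *minimax regret* is $\mathcal R_T=\mathcal R_T(\mathcal V)$, and the *pair regret* is $\mathcal R^{\rm pair}_T=\max_{v,z}\mathcal R_T(\{v,z\})$.

**APCFR$^+$.** At each infoset, let $r^t$ be the instantaneous counterfactual regret. Let $\hat r^t$ be the same quantity computed from $m^t$ and the previous strategy $\sigma^{t-1}$. Starting from $R^1=0$, APCFR$^+$ uses
$$\sigma^t\propto\Big[R^t+\frac{\hat r^t}{1+\alpha^t}\Big]^+,\qquad R^{t+1}=[R^t+r^t]^+,$$
with $0\le\alpha^t\le\alpha_{\max}$. The choice $\alpha^t=0$ is PCFR$^+$.

**Exponential weights.** Let $U^t=\sum_{s\le t}u^s$ and $q^t(v)\propto e^{\eta_tU^{t-1}(v)}$, where the steps $\eta_t\le1/2$ are positive and nonincreasing. We identify $q^t$ with its mean in $\mathcal X$. Put
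$$\ell^t=\eta_t^{-1}\ln\mathbb E_{v\sim q^t}e^{\eta_tu^t(v)},\qquad \nu_t=\mathrm{Var}_{v\sim q^t}\,u^t(v).$$
We use two standard inequalities:
$$\max_vU^T(v)\le\frac D{\eta_T}+\sum_{t\le T}\ell^t,\qquad u^t(q^t)\le\ell^t\le u^t(q^t)+\eta_t\nu_t.\tag{1}$$
The first follows by telescoping, since $\eta^{-1}\ln(N^{-1}\sum_ve^{\eta U(v)})$ is nondecreasing in $\eta$. The second follows from Jensen's inequality and $e^y\le1+y+y^2$ for $|y|\le1$.

## 4 Methodology

All our algorithms have the same form. The implicit update is exponential weights with a short step. The explicit update draws two pure strategies from these weights and lets the prediction decide what to play in their place.

### 4.1 Reversed Asymmetric Prediction (RAP)

Let $0<\kappa\le1$, $B\ge0$ and $H\in\mathbb N\cup\{\infty\}$. A learner with plays $\phi^t$ is a *$(\kappa,B,H)$-duel* for $(v,z)$ if, for every environment in the model and every bounded stopping time $\tau\le H$,
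$$\mathbb E\sum_{t\le\tau}u^t\Big(\phi^t-\frac{v+z}2\Big)\ \ge\ \kappa\,\mathbb E\Big|\sum_{t\le\tau}d^t_{vz}\Big|-B.\tag{2}$$
For $\kappa=1$, this says exactly that $\mathbb E\,\mathrm{Reg}_\tau(\{v,z\})\le B$. For $\kappa<1$, the duel need only collect a fraction of the better strategy's advantage over the average.

Given a duel for each pair, RAP maintains $q^t$ with the constant step $\eta$ and uses a threshold $\theta$:
$$\eta=\frac{\kappa^2}{1000(B+1)},\qquad\theta=\frac{\kappa}{100}.$$

1. Each $v\in\mathcal V$ divides time into *periods*, starting at round 1. A period that starts in round $s$ ends with the first round $t\ge s$ such that $|\ln(q^{t+1}(v)/q^s(v))|\ge\theta$ or $H$ divides $t$. During the period, set $w^t(v)=q^s(v)$ and $h^t(v)=w^t(v)/q^t(v)$.
2. The duel for $(v,z)$ restarts whenever $v$ or $z$ starts a period. Let $\phi^t_{vz}$ be its current play.
3. With $v,z$ drawn independently from $q^t$, play
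$$x^t=\mathbb E_{v,z}\Big[\frac{v+z}2+\big(e^\theta h^t(v)-1\big)(v-z)+\frac{h^t(v)h^t(z)}2\Big(\phi^t_{vz}-\frac{v+z}2\Big)\Big].\tag{3}$$

We have $e^{-\theta}\le h^t\le e^\theta$ and $\theta\le0.01$. The bracket in (3) is therefore a convex combination of $v$, $z$ and $\phi^t_{vz}$, so $x^t\in\mathcal X$.

**Theorem 4.1** (proved in Appendix A). *Suppose every pair has a $(\kappa,B,H)$-duel. For every environment in the model and every stopping time $\tau\le T$, RAP satisfies*
$$\mathbb E\,\mathrm{Reg}_\tau\le(B+1)\Big(\frac{1000\ln N}{\kappa^2}+3\Big\lceil\frac TH\Big\rceil\Big),$$
*where $\lceil T/\infty\rceil$ means $1$.*

This gives our main result.

**Theorem 4.2** (proved in Appendix B). *For every IIG, every model and every $T\ge1$,*
$$\mathcal R^{\rm pair}_T\ \le\ \mathcal R_T\ \le\ 1400\,L\,\big(2+\mathcal R^{\rm pair}_{\lceil T/L\rceil}\big).$$
*The upper bound is tight up to constants and the additive $O(L)$ term. Specifically, take any two-action model with minimax regret $r$ at horizon $H$. For every $L$, there is a model on $2^L$ actions with $\mathcal R_H^{\rm pair}\le2r$ and $\mathcal R_{LH}\ge Lr$.*

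Thus the minimax regret always grows in $T$ at the rate of the hardest pair. In particular, it is bounded if and only if it is bounded for each pair separately.

**Why the reversed asymmetry works.** In a period that reaches the threshold, $v$ gains or loses about $\theta/\eta$ relative to the other strategies. Following the weight of $v$ costs about $w(v)\theta^2/\eta$, which is quadratic in $\theta$. The duels involving $v$ earn about $w(v)\kappa\theta/\eta$, which is linear in $\theta$. Restarting them costs about $w(v)B$. With a short enough implicit step, the earnings cover both costs, however many such periods occur. Shortening the explicit step would reduce these earnings.

**Running time.** The bracket in (3) can be sampled without enumerating $\mathcal V$. Drawing $v,z$ takes $O(n)$ time (Section 4.3). Finding their current periods from the stored history takes $O(tn)$ time, and only one duel must be replayed. Playing the sample gives the same expected regret, provided the environment does not react to the draws.

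### 4.2 The Pair Regret of Memoryless Models

Let $\mathcal P$ be a convex set of laws for one round $(m,u)$. Its *memoryless model* contains all environments in which the conditional law of each round, given the past, lies in $\mathcal P$. The adversary may change this law adaptively.

For $P\in\mathcal P$ and a pair $(v,z)$, define
$$s^2=\mathbb E_Pd_{vz}^2,\qquad g=\mathbb E_P\max_{x\in\mathcal X}\mathbb E_P[u(x)\mid m]-\mathbb E_Pu\Big(\frac{v+z}2\Big)\in[0,2].$$
Here $s$ measures how much the two strategies differ, and $g$ is the gain from responding optimally to the prediction. Set
$$\rho_H=\sup_{P,v,z}\ \sup_{k\in[0,H]}\big(s\sqrt k-gk\big).$$

**Theorem 4.3** (proved in Appendix C). *For every memoryless model and every integer $H\ge1$,*
$$\frac{\rho_H}{25}-3\ \le\ \mathcal R_H^{\rm pair}\ \le\ 7(1+\rho_H).$$
*Moreover, there are maps $\psi_{vz}$ from predictions to $\mathcal X$ such that playing $x^t=\mathbb E_{v,z\sim q^t}\psi_{vz}(m^t)$ with $\eta=1/(8+8\rho_H)$ gives expected regret at most $(1+\rho_H)(8D+T/H)$ at every stopping time $\tau\le T$.*

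### 4.3 Simple RAP (SRAP)

Suppose now that predictions are vectors with $\|m^t\|\le1$. SRAP replaces the duels by a linear rule with an explicit step $\gamma_t\in[-\frac12,\frac12]$:
$$x^t=\mathbb E_{v,z\sim q^t}\Big[\frac{v+z}2+\gamma_t\hat d^t_{vz}(v-z)\Big]\in\mathcal X.\tag{4}$$

**Learning the two step sizes.** Let $Q_t=\sum_{s\le t}\nu_s$ and $c_t=\mathrm{Cov}_{v\sim q^t}(m^t(v),u^t(v))$. With $\gamma_1=0$ and $\Pi$ denoting projection, SRAP sets
$$\eta_t=\sqrt{\frac D{4D+Q_{t-1}}},\qquad\gamma_{t+1}=\Pi_{[-1/2,1/2]}\Big(\gamma_t+\frac{c_t}{\sqrt{1+Q_t}}\Big).$$

**Theorem 4.4** (proved in Appendix D). *On every sequence, SRAP satisfies*
$$\mathrm{Reg}_T\le3D+5\sqrt{DQ_T}-\tfrac12\Big|\sum_{t\le T}c_t\Big|.$$
*Let $\bar m^t=\mathbb E[m^t\mid\text{past},u^t]$. For every environment and every $\lambda$ with $0<|\lambda|\le1$,*
$$\mathbb E\,\mathrm{Reg}_T\le\frac{28D}{|\lambda|}+5\sqrt{D\,\mathbb E\sum_{t\le T}\|\bar m^t/\lambda-u^t\|^2}.$$

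At $\lambda=1$, the squared error in the usual optimistic bound is replaced by the squared *bias*. For example, suppose the learner sees one independently sampled pure strategy from the opponent's next mixed strategy. Its expected regret is then at most $28\ln N$, however the opponent changes between rounds. If predictions are useless, $Q_T\le T$ still gives $O(D+\sqrt{DT})$.

**Implementation on the game tree.** Compute bottom-up
$$Z_{Ia}=e^{\eta_tU^{t-1}(I,a)}\prod_{I'}Z_{I'},\qquad Z_I=\sum_aZ_{Ia},$$
where $I'$ ranges over the player's infosets directly following $(I,a)$. Then $q^t$ is the behavioral strategy $\sigma(I,a)=Z_{Ia}/Z_I$. Perturb $\eta_tU^{t-1}$ in direction $m^t$. By induction, the derivative of $\ln\sigma(I,a)$ is the instantaneous counterfactual regret $\tilde r(I,a)$ of $\sigma$ under $m^t$. The derivative of the mean of $q^t$ is $\mathbb E[\hat d^t_{vz}(v-z)]$. Hence (4) becomes
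$$x^t(I,a)=q^t(I,a)\Big(1+\gamma_t\sum_{(I',a')\preceq(I,a)}\tilde r(I',a')\Big),$$
where the sum runs along the player's path to $(I,a)$. Taking the inner product of this derivative with $u^t$ gives $c_t$, and using direction $u^t$ gives $\nu_t$. A round takes $O(n)$ time and memory.

**The reversal is needed.** The next result shows that tuning $\alpha$ does not give APCFR$^+$ this guarantee. It also shows that the rule (4) fails with the original direction of asymmetry.

**Proposition 4.5** (proved in Appendix D).

1. *There is a two-action environment with bounded unbiased predictions in which APCFR$^+$, under any rule with $-1<\alpha^t\le\alpha_{\max}$, has expected regret $\Omega(\sqrt{T/(1+\alpha_{\max})})-1$.*
2. *For each $\lambda\in(0,1]$, there is a two-action environment with $\bar m^t=\lambda u^t$ and the following property. Rule (4) with constant steps $\eta\le1/2$ and $|\gamma|\le\eta/(5\lambda)$ has expected regret at least $\sqrt{T/8}$. With $\gamma=1/2$ and $\eta=\lambda/2$, its expected regret is at most $2\ln2/\lambda$.*

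## 5 Applications

**Noisy predictions.** Each condition below is imposed on every round, conditionally on the past.

**Corollary 5.1** (proved in Appendix E). *For one infoset with $N$ actions and $T\ge L$, the following rates hold up to universal constants. The upper bounds hold in every IIG.*

| Predictions | Minimax regret |
|---|---|
| $\Vert m\Vert\le K$ and $\Vert\mathbb E[m\mid u]-u\Vert\le\beta$, with $K\ge3$ and $0\le\beta\le1$ | $\min\{KL+\beta\sqrt{TL},\ \sqrt{TL}\}$ |
| $\mathbb E[m\mid u]=u$ and $\mathbb E[\lvert m(v)\rvert^p\mid u]\le1$ for all $v$, with $p>1$ | $T^{1/(2p)}L^{1-1/(2p)}$ |
| $\Pr(m=u\mid u)\ge(1+\delta)/2$, with $0\le\delta\le1/3$ | $\min\{L/\delta,\ \sqrt{TL}\}$ |

The second row realizes every exponent in $(0,1/2)$. The third is closely related to the noisy comparisons of Di Gregorio et al. (2026).

**Finite models.** Intermediate exponents require infinite models.

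**Corollary 5.2** (proved in Appendix E). *Let $\mathcal P$ be the convex hull of finitely many finitely supported laws. If some $P\in\mathcal P$ and some pair have $g=0<s$, then $\mathcal R_T=\Theta(\sqrt T)$. Otherwise $\sup_T\mathcal R_T<\infty$.*

The obstruction is a law under which two strategies with different realized utilities are both optimal after every prediction.

**Predicting with the previous utility.** This prediction depends on history, so we use the full strength of Theorem 4.1.

**Corollary 5.3** (proved in Appendix E). *Suppose $\|m^t\|\le1$. Let $0<\lambda\le1$ and $C\ge0$ be such that, for every environment in the model, every pair and every bounded stopping time $\tau$,*
$$\mathbb E\Big|\sum_{t\le\tau}\hat d^td^t\Big|\ge\lambda\,\mathbb E\sum_{t\le\tau}(d^t)^2-C.$$
*Then $\mathcal R_T=O\big((1/\lambda+\sqrt{C/\lambda})\ln N\big)$ for all $T$.*

We give three examples.

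*(a) Relative error different from 2.* Take $m^t=u^{t-1}$. On any interval,
$$\sum(d^t-d^{t-1})^2-2\sum(d^t)^2=-2\sum\hat d^td^t$$
up to an additive error of at most $1$. Suppose the left side has absolute value at least $2\lambda\sum(d^t)^2-O(1)$ for all pairs and intervals. Then bounded regret is achievable. APCFR$^+$ learns $\alpha^2$ from an analogous ratio of squared error to squared increment, and treats larger values as worse. Here the only harmful value is $2$, the ratio of white noise.

*(b) Opponents with inertia.* Suppose the opponent repeats its last strategy with conditional probability at least $(1+\delta)/2$ and is otherwise arbitrary. With $m^t=u^{t-1}$,
$$\hat d^td^t\ge2\cdot\mathbf 1[u^t=m^t]\,(\hat d^t)^2-\tfrac12\big((d^t)^2+(\hat d^t)^2\big).$$
Since $\sum(\hat d^t)^2\ge\sum(d^t)^2-1$, the hypothesis holds with $\lambda=\delta$ and $C=3/2$. The regret is $O(\ln N/\delta)$. The threshold $1/2$ is sharp, because independent signs repeat with probability $1/2$ and force regret $\Omega(\sqrt T)$.

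*(c) Alternation.* Each strategy faces two consecutive utilities, so $u^t=(\tilde u^{t-1}+\tilde u^t)/2$ and $m^t=\tilde u^{t-1}$. The sum of $\hat d^td^t-(d^t)^2$ telescopes, giving $\lambda=1$ and $C=1/4$. This recovers the $O(\log N)$ bound of Tao and Zheng (2026).

## 6 Conclusions

The cost of inaccurate predictions is determined, up to a logarithmic factor, by how well they help against two pure strategies at a time. Squared error can overstate this cost by a factor of order $\sqrt T$. The optimal growth rate is attained by asymmetric step sizes, with the short step placed on the observation. It remains open whether one efficient learner can attain this rate in all memoryless models without knowing the model.

## References

- Bhaskara, A.; Cutkosky, A.; Kumar, R.; Purohit, M. 2020. Online learning with imperfect hints. *ICML*.
- Bhaskara, A.; Gollapudi, S.; Im, S.; Kollias, K.; Munagala, K. 2023. Online learning and bandits with queried hints. *ITCS*.
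- Cesa-Bianchi, N.; Mansour, Y.; Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Chiang, C.-K.; et al. 2012. Online optimization with gradual variations. *COLT*.
- Dekel, O.; Flajolet, A.; Haghtalab, N.; Jaillet, P. 2017. Online learning with a hint. *NeurIPS*.
- Di Gregorio, S.; Gupta, A.; Leonardi, S.; Russo, M. 2026. Online convex optimization with sublinear noisy probes. arXiv:2606.14640.
- Fan, K. 1953. Minimax theorems. *PNAS* 39.
- Farina, G.; Kroer, C.; Sandholm, T. 2021. Faster game solving via predictive Blackwell approachability. *AAAI*.
- Farina, G.; Lee, C.-W.; Luo, H.; Kroer, C. 2022. Kernelized multiplicative weights for 0/1-polyhedral games. *ICML*.
- Jia, J.; Wu, X.; Evans, J.; Zhu, J. 2023. On the value of stochastic side information in online learning. arXiv:2303.05914.
- Meng, L.; Yang, T.; Zhang, Y.; Ge, Z.; Gao, Y. 2026. Faster game solving via asymmetry of step sizes. *AAAI*. arXiv:2503.12770.
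- Nguyen, A. D.; Anagnostides, I.; Zhang, B. H.; Sandholm, T. 2026. On the convergence of alternating regret matching algorithms. arXiv:2611.02521.
- Rakhlin, A.; Sridharan, K. 2013. Online learning with predictable sequences. *COLT*.
- Rakhlin, A.; Sridharan, K.; Tewari, A. 2011. Online learning: stochastic and constrained adversaries. arXiv:1104.5070.
- Soleymani, A.; Piliouras, G. 2026. Multiplicative optimism for constant regret in games. arXiv:2609.21976.
- Szarek, S. 1976. On the best constants in the Khinchin inequality. *Studia Mathematica* 58.
- Tao, Y.; Zheng, W. 2026. Optimal alternating regret for online learning and games. arXiv:2608.24731.
- van Erven, T.; Grünwald, P.; Mehta, N.; Reid, M.; Williamson, R. 2015. Fast rates in statistical and online learning. *JMLR* 16.
- Zhang, B. H.; Anagnostides, I.; Sandholm, T. 2025. Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407.
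- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
- Zinkevich, M.; Johanson, M.; Bowling, M.; Piccione, C. 2007. Regret minimization in games with incomplete information. *NeurIPS*.

## Appendix A: Proof of Theorem 4.1

Assume $\tau\ge1$, cut all periods at $\tau$, and put $M=\lceil T/H\rceil$. By the definition of $\ell^t$,
$$\ln\frac{q^{t+1}(v)}{q^t(v)}=\eta\big(u^t(v)-\ell^t\big)\in[-2\eta,2\eta],\qquad2\eta\le\theta.\tag{5}$$
For a period $J=[s,e]$ of $v$, let $w_J=q^s(v)$ be its *weight*, and let $y_J=\ln(q^{e+1}(v)/w_J)$. By (5), $|y_J|\le2\theta$. Call $J$ *full* if $|y_J|\ge\theta$.

Let $W^t=\sum_vw^t(v)$. Let $A_t$ be the total weight of periods whose last round is $t$, and let $A=\sum_{t\le\tau}A_t$. Then
$$0.99\le e^{-\theta}\le W^t\le e^\theta\le1.011,\qquad|W^{t+1}-W^t|\le3\theta A_t\quad(t<\tau).\tag{6}$$
The last inequality holds because ending $J$ changes one weight by $w_J(\exp(y_J)-1)$. A period that is not full ends at $\tau$ or at a multiple of $H$. Such periods therefore have total weight at most $1.011M$.

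**Step 1: the cost of following the weights.** We claim that for every interval $[s,e]\subseteq[1,\tau]$,
$$\Big|\eta\sum_{t=s}^e\sum_vw^t(v)\big(u^t(v)-\ell^t\big)\Big|\le4\theta^2\Big(W^e+\sum_{t=s}^{e-1}A_t\Big).\tag{7}$$
Consider the intersection of $[s,e]$ with a period of $v$ of weight $w$. Over this intersection, $q(v)$ moves from $w\exp(y)$ to $w\exp(y')$, where $|y|,|y'|\le2\theta$. By (5), its contribution to the sum is $w(y'-y)$.

On $[-2\theta,2\theta]$, the function $\exp(y)-1-y$ takes values in $[0,4\theta^2]$. So this contribution differs from the change of $q(v)$ by at most $4\theta^2w$. The changes of $q$ sum to $\sum_v(q^{e+1}(v)-q^s(v))=0$. The periods meeting $[s,e]$ have total weight $W^e+\sum_{t=s}^{e-1}A_t$. This proves (7). For $[s,e]=[1,\tau]$, its right side equals $4\theta^2A$.

**Step 2: the advantage available to the duels.** A *run* of the ordered pair $(v,z)$ is a nonempty intersection $F$ of a period of $v$ with a period of $z$. Its weight $\mu_F=w^t(v)w^t(z)$ is constant for $t\in F$. Define
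$$\Gamma=\sum_F\mu_F\Big|\sum_{t\in F}d^t_{vz}\Big|,$$
summing over the runs of all ordered pairs. A run ends when one of its two periods ends, so
$$\sum_F\mu_F\le2\sum_tA_tW^t\le2.1A.\tag{8}$$

Fix a full period $J=[s,e]$ of $v$. Let $Y_t=\ln(q^{t+1}(v)/w_J)$, so that $Y_{s-1}=0$, $|Y_t|<\theta$ for $s\le t<e$, and $|Y_e|\ge\theta$. Summation by parts gives
$$\eta\sum_{t\in J}W^t\big(u^t(v)-\ell^t\big)=W^eY_e-\sum_{t=s}^{e-1}(W^{t+1}-W^t)Y_t.$$
By (6), the absolute value of this expression is at least $W^e\theta-3\theta^2\sum_{t\in J}A_t$. We also have
$$2\sum_zw^t(z)d^t_{vz}=W^t\big(u^t(v)-\ell^t\big)-\sum_zw^t(z)\big(u^t(z)-\ell^t\big).$$
Applying (7) to the last sum yields
$$2\eta\Big|\sum_{t\in J}\sum_zw^t(z)d^t_{vz}\Big|\ge W^e(\theta-4\theta^2)-7\theta^2\sum_{t\in J}A_t\ge0.95\theta-7\theta^2\sum_{t\in J}A_t.$$
Multiply by $w_J$ and sum over the full periods of all $v$. By the triangle inequality, the left side totals at most $2\eta\Gamma$. Moreover, $\sum_Jw_J\sum_{t\in J}A_t\le\sum_tW^tA_t\le1.011A$. Hence
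$$2\eta\Gamma\ge0.95\theta(A-1.011M)-7.1\theta^2A\ge\theta(0.8A-M).\tag{9}$$

**Step 3: the gain of the duels.** Let
$$G=\sum_{t\le\tau}\sum_{v,z}w^t(v)w^t(z)\,u^t\Big(\phi^t_{vz}-\frac{v+z}2\Big).$$
The first $s-1$ rounds determine whether a run of $(v,z)$ starts in round $s$, and they determine its weight. Given those rounds, the future is an environment of the model, and the length of the run is a bounded stopping time at most $H$. Apply (2) conditionally and sum over $v,z,s$. With (8), this gives
$$\mathbb EG\ge\mathbb E[\kappa\Gamma-2.1BA].\tag{10}$$

**Step 4: combining the bounds.** The first two terms of (3) have utility
$$u^t(q^t)+e^\theta\sum_vw^t(v)\big(u^t(v)-u^t(q^t)\big)=\ell^t+e^\theta\sum_vw^t(v)\big(u^t(v)-\ell^t\big)+(e^\theta W^t-1)\big(\ell^t-u^t(q^t)\big).$$
The final product is nonnegative by (1) and (6). The third term of (3) contributes $G/2$ in total. Thus (1) and (7) imply
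$$\mathrm{Reg}_\tau\le\frac D\eta+\frac{4.1\theta^2}\eta A-\frac G2.$$
Our parameters satisfy $\theta^2/\eta=0.1(B+1)$ and $\kappa\theta/\eta=10(B+1)$. Using (9) and (10),
$$\mathbb E\,\mathrm{Reg}_\tau\le\frac D\eta+\big(0.41(B+1)-2(B+1)+1.05B\big)\mathbb EA+2.5(B+1)M.$$
The coefficient of $\mathbb EA$ is negative, and the theorem follows. ∎

## Appendix B: Proof of Theorem 4.2

The left inequality holds because enlarging the comparator set cannot lower regret. For the right one, take $H=\lceil T/L\rceil$. Every pair has a $(1,\mathcal R_H^{\rm pair}+1,H)$-duel. Apply Theorem 4.1, using $\ln N\le1.39L$ and $\lceil T/H\rceil\le L$.

For tightness, let the actions be $\{0,1\}^L$ and use $L$ blocks of $H$ rounds. At the start of block $j$, the adversary chooses an environment of the two-action model and a stopping time at most $H$. Until that time, action $v$ receives the utility of action $v_j$. In all other rounds, utilities are zero and the prediction is a fixed idle symbol. Predictions also announce the block index. The new model consists of these environments and their conditional continuations.

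Any $H$ consecutive rounds meet at most two blocks. Starting a nearly optimal two-action learner afresh in each shows that $\mathcal R_H^{\rm pair}\le2r$.

Conversely, fix a learner and $\varepsilon>0$. Given the history before block $j$, its marginal on bit $j$ is a two-action learner. The adversary can therefore force expected regret at least $r-\varepsilon$ in that block. The best action chooses each bit separately, so the block regrets add up. Hence $\mathcal R_{LH}\ge Lr$. ∎

## Appendix C: Proof of Theorem 4.3

**Upper bound.** Put $\bar\rho=1+\rho_H$. Every $P$ and every pair satisfy
$$g\ge\frac{s^2}{4\bar\rho}-\frac{\bar\rho}H.\tag{11}$$
Indeed, if $s\sqrt H\le2\bar\rho$, the right side is nonpositive. Otherwise $k=4\bar\rho^2/s^2$ lies in $[0,H]$, and $2\bar\rho-gk\le\bar\rho$ gives $g\ge s^2/(4\bar\rho)$.

We use the minimax theorem of Fan (1953). It gives $\max\inf=\inf\max$ for a function that is concave and continuous on a compact convex set in its first argument, and convex on a convex set in its second. Fix $(v,z)$ and consider
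$$(\psi,P)\mapsto\mathbb E_P\Big[u\Big(\psi(m)-\frac{v+z}2\Big)-\frac{d_{vz}^2}{4\bar\rho}\Big].$$
The maps $\psi$ form a countable product of copies of $\mathcal X$, which is compact and convex. The function is affine in each argument and continuous in $\psi$ by dominated convergence. Its maximum over $\psi$ is $g-s^2/(4\bar\rho)$. By (11), a single map $\psi_{vz}$ makes it at least $-\bar\rho/H$ for all $P\in\mathcal P$.

Average over $v,z\sim q^t$. Since $\nu_t=2\,\mathbb E_{v,z}(d^t_{vz})^2$ and $\eta=1/(8\bar\rho)$,
$$\mathbb E\big[u^t(x^t-q^t)-\eta\nu_t\mid\text{past}\big]\ge-\bar\rho/H.$$
Summing up to $\tau$ and applying (1) gives $\mathbb E\,\mathrm{Reg}_\tau\le8\bar\rho D+\bar\rho T/H$. The same argument with $q^t$ supported on one pair gives $\mathcal R_H^{\rm pair}\le(8\ln2+1)\bar\rho\le7\bar\rho$.

**Lower bound.** Fix $P$ and a pair, and draw $j\ge1$ rounds independently from $P$. Let $Z=\sum_{t\le j}d^t$. In expectation, no learner gains more than $g$ per round over $(v+z)/2$. Hence
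$$\mathbb E\,\mathrm{Reg}_j(\{v,z\})\ge\mathbb E|Z|-jg.$$
Let $\mu$ and $\omega$ be the mean and variance of $d^t$, and put $Z_0=Z-j\mu$. Then $\mathbb EZ_0^2=j\omega$ and $\mathbb EZ_0^4\le3j^2\omega^2+4j\omega$. If $j\omega\ge4$, Hölder's inequality gives
$$\mathbb E|Z_0|\ge\frac{(\mathbb EZ_0^2)^{3/2}}{(\mathbb EZ_0^4)^{1/2}}\ge\frac{\sqrt{j\omega}}2.$$
Thus $\sqrt{j\omega}\le2\mathbb E|Z_0|+2$ in all cases. Since $j|\mu|\le\mathbb E|Z|$ and $\mathbb E|Z_0|\le2\mathbb E|Z|$,
$$s\sqrt j\le\sqrt{j\omega}+j|\mu|\le5\mathbb E|Z|+2.$$
For $k\in(0,H]$, choose $j=\lceil k/25\rceil\le H$. As $g\le2$, the expected regret is at least $(s\sqrt k-gk)/25-3$. Taking the supremum finishes the proof. ∎

## Appendix D: Proofs for Section 4.3

**Proof of Theorem 4.4.** By (4), $u^t(x^t)=u^t(q^t)+\gamma_tc_t$. Since $4D+Q_{t-1}\ge Q_t$, we have $\sum_t\eta_t\nu_t\le2\sqrt{DQ_T}$. Also $D/\eta_T\le2D+\sqrt{DQ_T}$. Therefore (1) gives
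$$\mathrm{Reg}_T\le2D+3\sqrt{DQ_T}-\sum_t\gamma_tc_t.$$
Projected gradient ascent on an interval of length $1$, with nonincreasing steps $a_t$, has regret at most $1/(2a_T)+\frac12\sum_ta_tc_t^2$ (Zinkevich 2003). Here $a_t=(1+Q_t)^{-1/2}$, and $c_t^2\le\nu_t$ by Cauchy–Schwarz. Thus
$$\sum_t\gamma_tc_t\ge\tfrac12\Big|\sum_tc_t\Big|-\tfrac12-\tfrac32\sqrt{Q_T}.$$
As $D\ge\ln2$, the first claim follows.

For the second, put $\beta_t=\|\bar m^t/\lambda-u^t\|$. The distribution $q^t$ depends only on the past, so
$$\lambda^{-1}\mathbb E[c_t\mid\text{past},u^t]\ge\nu_t-\beta_t\sqrt{\nu_t}\ge(\nu_t-\beta_t^2)/2.$$
Let $b=\mathbb E\sum_t\beta_t^2$ and $y=(\mathbb EQ_T-b)^+$. Then $\mathbb E|\sum_tc_t|\ge|\lambda|y/2$. Jensen's inequality gives
$$\mathbb E\,\mathrm{Reg}_T\le3D+5\sqrt{Db}+5\sqrt{Dy}-\frac{|\lambda|y}4\le3D+5\sqrt{Db}+\frac{25D}{|\lambda|}.\qquad∎$$

Below we use Khintchine's inequality in the form of Szarek (1976): a sum $S_k$ of $k$ independent fair signs satisfies $\mathbb E|S_k|\ge\sqrt{k/2}$.

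**Proof of Proposition 4.5.** (1) Let $u^t=(1/2,0)$. Independently in each round, let $m^t=(1,0)$ with probability $3/4$ and $m^t=(-1,0)$ otherwise. These predictions are unbiased. The coordinate $R_2^t$ stays zero, while $R_1^{t+1}=\mathrm{Reg}_t$ increases by $\sigma_2^t/2$ in round $t$. Put $a=1/(1+\alpha_{\max})\le1$.

Consider an even round $t$ with $m^t=(-1,0)$, so that $\hat r^t=(-\sigma_2^{t-1},\sigma_1^{t-1})$. If $\sigma_1^{t-1}<1/2$, regret rose by at least $1/4$ in round $t-1$. Otherwise $\sigma_2^t\ge a/(2\,\mathrm{Reg}_T+1)$. Either way, the two rounds add at least $a/(4\,\mathrm{Reg}_T+4)$.

The number $J$ of such even rounds is binomial with parameters $\lfloor T/2\rfloor$ and $1/4$. We obtain $(\mathrm{Reg}_T+1)^2\ge aJ/4$, and $\mathbb E\sqrt J=\Omega(\sqrt T)$.

(2) Let $u^t=(\xi_t,-\xi_t)$ for independent fair signs with partial sums $S_t$. Let $m^t=u^t$ with probability $(1+\lambda)/2$, and $m^t=-u^t$ otherwise. Then $\nu_t=\cosh^{-2}(\eta S_{t-1})$ and
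$$\mathbb E\,\mathrm{Reg}_T=\mathbb E|S_T|-\gamma\lambda\,\mathbb EQ_T.$$
The conditional expected increment of $\ln\cosh(\eta S_t)$ is
$$\tfrac12\ln(1+\nu_t\sinh^2\eta)\ge\nu_t\ln\cosh\eta\ge0.4\eta^2\nu_t,$$
where the first inequality uses concavity in $\nu_t\in[0,1]$. Since $\ln\cosh y\le|y|$, we get $\eta\,\mathbb EQ_T\le2.5\,\mathbb E|S_T|$. If $|\gamma|\le\eta/(5\lambda)$, the expected regret is therefore at least $\mathbb E|S_T|/2\ge\sqrt{T/8}$.

For the upper bound, (1) gives $\mathbb E\,\mathrm{Reg}_T\le\ln2/\eta+(\eta-\gamma\lambda)\mathbb EQ_T$. Substitute $\gamma=1/2$ and $\eta=\lambda/2$. ∎

## Appendix E: Proofs for Section 5

**Proof of Corollary 5.1.** Each row defines a convex set of laws.

*Upper bounds.* We bound $\rho_H$ and apply Theorem 4.3 with $H=\lceil T/L\rceil$. Always $\rho_H\le\sqrt H$. For any function $f(m)\in[-1,1]$, playing $(v+z)/2+f(m)(v-z)/2$ shows that $g\ge\mathbb E[fd]$.

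- In row 1, $f=\hat d/K$ gives $g\ge(s^2-\beta s)/K$. Either $s\le2\beta$ or $g\ge s^2/(2K)$. Hence $\rho_H\le K/2+2\beta\sqrt H$.
- In row 2, clip $\hat d$ to $[-K,K]$. Since $\mathbb E[|\hat d|^p\mid u]\le1$, clipping introduces a conditional bias of at most $K^{1-p}$. The previous calculation with $K=H^{1/(2p)}$ gives $\rho_H\le3H^{1/(2p)}$.
- In row 3, $f=\mathrm{sign}(\hat d)$ gives $g\ge\delta\,\mathbb E|d|\ge\delta s^2$. Hence $\rho_H\le1/(4\delta)$.

*Lower bounds.* Label the actions by vectors in $\{\pm1\}^L$, using every label. Take $L$ blocks of $k$ rounds. In block $j$, let $u^t(v)=\varepsilon\xi_tv_j$ with independent fair signs $\xi_t$. Use one of two kinds of prediction:

- *Erasure:* $m^t=u^t/\delta$ with probability $\delta$, and $m^t=0$ otherwise.
- *Sign flip:* $m^t=u^t$ with probability $(1+\delta)/2$, and $m^t=-u^t$ otherwise.

In both cases, the learner earns at most $\varepsilon\delta$ per round in expectation. The best action earns at least $\varepsilon L\sqrt{k/2}$ in expectation. For $\delta\le1/3$, choose $k=\min\{\lfloor T/L\rfloor,\lfloor1/(9\delta^2)\rfloor\}\ge1$. The expected regret at time $Lk$ is at least
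$$\varepsilon L\big(\sqrt{k/2}-\delta k\big)=\Omega\big(\varepsilon\min\{\sqrt{TL},L/\delta\}\big).$$
For row 1, use erasures with $(\varepsilon,\delta)=(1,1/K)$, and separately with $(\beta,0)$. For row 2, use erasures with $\delta=\frac13\sqrt{L/T}$ and $\varepsilon=\delta^{1-1/p}$, for which the $p$-th moment equals $1$. For row 3, use sign flips with $\varepsilon=1$. ∎

**Proof of Corollary 5.2.** If $g=0<s$ for some law and pair, then $s\sqrt H\le\rho_H\le\sqrt H$.

Otherwise fix a pair. As a function of the mixture weights, $s^2$ is linear and $g$ is a maximum of finitely many linear functions. The simplex of weights therefore splits into finitely many polytopes on which both are linear. At each of their vertices, $g=0$ implies $s=0$. So some $\lambda>0$ satisfies $g\ge\lambda s^2$ at all vertices for all pairs, and hence everywhere. This gives $\rho_H\le1/(4\lambda)$. Theorem 4.3 with $H=T$ settles both cases. ∎

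**Proof of Corollary 5.3.** We construct a duel. Put $S_*=\sqrt{4C/\lambda+2/\lambda^2}$, and keep two scalars $S,\zeta$, initially zero. Play
$$\frac{v+z}2+f\,\frac{v-z}2,\qquad f=\frac{S+\zeta\hat d^t/\lambda}{2S_*}.$$
Then update $S\leftarrow S+d^t$ and $\zeta\leftarrow\Pi_{[-1,1]}(\zeta+\lambda\hat d^td^t)$. Reset both to zero when $|S|\ge S_*$. Since $\lambda S_*\ge1$, we have $|f|\le1$.

Consider a stretch between resets, cut at $\tau$, and let $\bar S$ be the final value of $S$. Expanding $\bar S^2$ and using the gradient ascent bound from the starting point $\zeta=0$ give
$$\sum Sd^t=\tfrac12\Big(\bar S^2-\sum(d^t)^2\Big),\qquad\sum\zeta\hat d^td^t\ge\Big|\sum\hat d^td^t\Big|-\frac1{2\lambda}-\frac\lambda2\sum(d^t)^2.$$
The gain over $(v+z)/2$ on this stretch is therefore
$$\sum fd^t\ge\frac{\bar S^2}{4S_*}+\frac1{2\lambda S_*}\Big(\Big|\sum\hat d^td^t\Big|-\lambda\sum(d^t)^2-\frac1{2\lambda}\Big).$$
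Given the history before the stretch, the second term has expectation at least $-S_*/8$ by hypothesis.

If $|\bar S|\ge S_*$, then $\bar S^2/(4S_*)-S_*/8\ge|\bar S|/8$. Only the last stretch can have $|\bar S|<S_*$, and there the same expression is at least $|\bar S|/8-S_*/4$. Summing and using the triangle inequality shows that this is a $(1/8,S_*/4,\infty)$-duel. Theorem 4.1 gives regret $O(S_*\ln N)$. ∎

## Appendix F: Limitations

The results assume that the true utility vector is observed after each round, so they do not cover sampled updates. They concern regret under inaccurate predictions and do not improve the known rates of exact self-play. RAP needs duels suited to the model. For an individual model, the two bounds in Theorem 4.2 can differ by a factor of order $\log N$. SRAP needs no knowledge of the model but uses only linear correlation. The constants have not been optimized, and we report no experiments.
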